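# The Lovász Number Determines the Critical Error of Mixed Quantum Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** For mixed classical memoryless channels with a finite input alphabet, the $\varepsilon$-capacity obeys an outage rule: one gives up components of total weight at most $\varepsilon$ and codes for the rest. This paper shows that quantum information can beat this rule. We consider finite mixtures in which each component delivers a fixed subset of the input shares and erases the others. The critical error, above which long enough blocks carry arbitrarily many qubits, is shown to be $1-\vartheta$. Here $\vartheta$ is the weighted Lovász number of the disjointness graph of the subsets. The outage rule can overestimate this error by a factor arbitrarily close to two.

For infinite-dimensional shares, the quantum $\varepsilon$-capacity jumps from zero to infinity at $1-\vartheta$. For finite-dimensional shares, our codes carry unboundedly many qubits, but no positive rate is claimed. We also give channels with infinite-dimensional input whose $\varepsilon$-capacity is finite and exceeds the outage value. The main tool is a localization theorem: if the share size is unrestricted, commutation is the only obstruction to storing operators approximately in prescribed subsets of shares.

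## I. Introduction

The $\varepsilon$-capacity of a channel is the largest coding rate compatible with an asymptotic error of at most $\varepsilon$. The basic case in which it depends on $\varepsilon$ is the *mixed memoryless channel*. There, one of several memoryless components $W_\ell$ is drawn with probability $w_\ell$ and then governs the whole block.

Ahlswede [2] found the capacity of classical mixed channels at $\varepsilon=0$. Yagi and Nomura [1] determined it for all $\varepsilon$, for finite input alphabets and countable mixtures. General mixtures over finite alphabets were treated in [3]. The result of [1, Sect. III-C] can be written as

$$C(\varepsilon)=\sup_{S:\ w(S)\ge 1-\varepsilon} C(S), \tag{1}$$

where $C(S)$ is the capacity of the compound channel $\{W_\ell\}_{\ell\in S}$. A similar expression for the capacity versus outage appears in [4]. We call (1) the *outage rule*. It says that an optimal code may decide in advance which components it will serve.

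For quantum information, the case $\varepsilon=0$ was settled by Bjelaković, Boche and Nötzel [5]; see [6] for a recent information-spectrum derivation. For $\varepsilon>0$ the outage rule is still achievable, and the question is whether it is optimal.

Consider five quantum shares arranged in a ring, of which the receiver obtains a uniformly random adjacent pair. Among any three pairs, two are disjoint. By no-cloning, a code can be reliable for at most two of the five pairs, so the outage rule gives success probability $2/5$. We show that a message of any dimension can be delivered with probability arbitrarily close to

$$1/\sqrt5\approx 0.447,$$

and that the receiver knows when it has succeeded. For large messages this value is optimal.

This paper solves the problem for every finite family of subsets and every mixing distribution. The best success probability for large messages is the weighted Lovász number [9] of the disjointness graph, whereas the outage rule gives the weighted independence number (Theorem 1). We also determine all attainable vectors of success probabilities when failures must be recognized (Theorem 2). The outage rule gives the correct critical error for all weights exactly when the graph is perfect. Finally, we give channels with infinite-dimensional input for which the quantum analogue of (1) fails at finite rates, although every component has the strong converse property (Theorem 3).

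Our codes use very large shares. For finite-dimensional channels they show that the outage rule gives the wrong threshold for unbounded message size. They do not decide whether it gives the correct first-order rate, and that question is left open.

The Lovász number enters in the same way as in quantum contextuality [11], [12]. The events "component $\ell$ delivers the message" are projectors that are orthogonal for disjoint subsets and need not commute otherwise. The difficulty is to realize such projectors on actual tensor factors, and this is done by the localization theorem (Theorem 4). It extends, in approximate form, the existence theorem for quantum secret sharing [7], [8] to the recovery of subalgebras in the sense of [13]. Its special case of two complementary pairs of subsets corresponds to the nonlocal computation theorem of Beigi and König [15]; see also [19]. The proof combines port-based teleportation [14], in the convex-split form of [16], with a group-valued reference frame as in [17], [18]. To our knowledge, the general theorem and its coding consequences are new.

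## II. Preliminaries

Hilbert spaces are separable, and logarithms are to base 2. We write $\|\cdot\|$ for vector and operator norms and $\|\cdot\|_\diamond$ for the diamond norm. The symbol $\Phi$ denotes the standard maximally entangled unit vector of two systems of equal dimension, and also its projector.

### A. Mixed Quantum Channel and $\varepsilon$-Capacity

Let $\Omega=\{1,\dots,k\}$. A *mixed memoryless quantum channel* $\boldsymbol W$ consists of quantum channels $\{W_\ell\}_{\ell\in\Omega}$ with a common input space, and of weights $w_\ell>0$ summing to one. The index $\ell$ is drawn once, and $W_\ell^{\otimes n}$ is applied. The index is part of the output, so the receiver knows it and the sender does not.

**Definition 1.** An $(n,M,\varepsilon)$ *code* consists of an encoding channel $\mathcal E$ with input $\mathbb C^M$ and decoding channels $\mathcal D_\ell$ with output $\mathbb C^M$. Writing

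$$\mathcal T_\ell=\mathcal D_\ell\circ W_\ell^{\otimes n}\circ\mathcal E,\qquad F_\ell=\langle\Phi|(\mathrm{id}\otimes\mathcal T_\ell)(\Phi)|\Phi\rangle, \tag{2}$$

we require $\sum_\ell w_\ell F_\ell\ge1-\varepsilon$. The supremum of the possible values of $M$ is denoted by $M^*(n,\varepsilon)$. □

**Definition 2.** A rate $R\ge0$ is $\varepsilon$-*achievable* if there are $(n,M_n,\varepsilon_n)$ codes with

$$\limsup_{n\to\infty}\varepsilon_n\le\varepsilon,\qquad \liminf_{n\to\infty}\tfrac1n\log M_n\ge R.$$

The supremum of these rates is the *quantum $\varepsilon$-capacity* $Q(\varepsilon|\boldsymbol W)$. The *critical error* is

$$\varepsilon^*(\boldsymbol W)=\inf\{\varepsilon:\ \sup_n M^*(n,\varepsilon)=\infty\}.$$
□

For nonempty $S\subseteq\Omega$, let $Q(S)$ be the supremum of the rates attainable with $\min_{\ell\in S}F_\ell\to1$. For $\varepsilon<1$, the quantum form of the outage rule is the lower bound

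$$Q_{\rm out}(\varepsilon|\boldsymbol W):=\max_{S:\ w(S)\ge1-\varepsilon}Q(S)\ \le\ Q(\varepsilon|\boldsymbol W). \tag{3}$$

### B. Mixed Erasure Channel

Let $\mathcal X$ be a finite set of *shares*. The input space is $\bigotimes_{x\in\mathcal X}K_x$, where $2\le\dim K_x\le\infty$. Fix nonempty *regions* $A_1,\dots,A_k\subseteq\mathcal X$. The **mixed erasure channel** has as its component $W_\ell$ the partial trace over the shares outside $A_\ell$. Thus the same shares are lost in all $n$ uses.

The *disjointness graph* $G$ has vertex set $\Omega$, and $\ell m$ is an edge if $A_\ell\cap A_m=\emptyset$. Its maximum degree is denoted by $\Delta$. Every graph arises in this way: take one share for each vertex and one for each nonadjacent pair, and let $A_\ell$ consist of the shares involving $\ell$.

Let $\alpha(G,w)$ be the largest weight of an independent set. If $S$ contains an edge, then $Q(S)=0$ by no-cloning (see Lemma 2). If $S$ is independent, its regions intersect pairwise. There is then an exact scheme with finite-dimensional shares in which each of these regions recovers a qubit [8], and repeating it gives $Q(S)>0$. Hence

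$$Q_{\rm out}(\varepsilon|\boldsymbol W)>0\iff\varepsilon\ge1-\alpha(G,w). \tag{4}$$

### C. Lovász Number

**Definition 3.** The *theta body* $\mathrm{TH}(G)$ is the set of vectors $f\in[0,1]^\Omega$ for which there are a unit vector $\kappa$ and projectors $p_\ell$ on a finite-dimensional space with

$$f_\ell=\langle\kappa|p_\ell|\kappa\rangle,\qquad p_\ell p_m=0\ \text{ for every edge }\ell m. \tag{5}$$

For nonnegative weights, the *Lovász number* is $\vartheta(G,w)=\max_{f\in \mathrm{TH}(G)}\sum_\ell w_\ell f_\ell$ [9], [10]. □

Equivalently, $f\in\mathrm{TH}(G)$ if there is a real positive semidefinite matrix $Z$, indexed by $\{0\}\cup\Omega$, with

$$Z_{00}=1,\qquad Z_{0\ell}=Z_{\ell\ell}=f_\ell,\qquad Z_{\ell m}=0\ \text{ for every edge }\ell m. \tag{6}$$

Given (5), take the real part of the Gram matrix of $\kappa,p_1\kappa,\dots,p_k\kappa$. Given (6), take Gram vectors $\kappa,v_1,\dots,v_k$ and let $p_\ell$ project onto the span of $v_\ell$.

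Thus $\mathrm{TH}(G)$ is compact and convex, and $\vartheta$ is the value of a semidefinite program. The theta body contains the indicator vector of each independent set. Its elements satisfy $f_\ell+f_m\le1$ on edges.

## III. Main Theorems

### A. General Mixed Erasure Channels

**Theorem 1.** Let $\boldsymbol W$ be a mixed erasure channel, and put $\vartheta=\vartheta(G,w)$. Then

$$\varepsilon^*(\boldsymbol W)=1-\vartheta. \tag{7}$$

More precisely, the following hold.

(a) Every $(n,M,\varepsilon)$ code satisfies $1-\varepsilon\le(1+\Delta/M)\vartheta$. In particular, if $\varepsilon<1-\vartheta$, then for all $n$,
$$M^*(n,\varepsilon)\le\frac{\Delta\vartheta}{1-\vartheta-\varepsilon}.$$

(b) For every $M$ and every $\eta>0$, an $(n,M,1-\vartheta+\eta)$ code exists for all sufficiently large $n$.

(c) If all shares are infinite-dimensional, then $Q(\varepsilon|\boldsymbol W)=0$ for $\varepsilon<1-\vartheta$, and $Q(\varepsilon|\boldsymbol W)=\infty$ for $\varepsilon\ge1-\vartheta$.

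(Proof) See Sect. V. □

**Example 1.** Let $\mathcal X=\mathbb Z_5$, $A_\ell=\{\ell,\ell+1\}$ and $w_\ell=1/5$. Then $G$ is a five-cycle, so $\alpha=2/5$ and $\vartheta=1/\sqrt5$ [9]. With infinite-dimensional shares and $1-1/\sqrt5\le\varepsilon<3/5$, we have $Q_{\rm out}=0$ and $Q=\infty$. □

If the receiver must recognize its failures, the characterization is exact already for one qubit. Let $\mathcal R_t$ be the channel on $\mathbb C^M$ that transmits its input with probability $t$ and otherwise outputs an orthogonal flag $|\perp\rangle$. Call $f\in[0,1]^\Omega$ *attainable* if, for every $\eta>0$, there are a length $n$, an encoder, and decoders with output $\mathbb C^M\oplus\mathbb C|\perp\rangle$ such that

$$\|\mathcal D_\ell\circ W_\ell^{\otimes n}\circ\mathcal E-\mathcal R_{f_\ell}\|_\diamond\le\eta\qquad(\ell\in\Omega). \tag{8}$$

**Theorem 2.** For a mixed erasure channel and any fixed $M\ge2$, the set of attainable vectors is $\mathrm{TH}(G)$.

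(Proof) See Sect. V. □

### B. Special Case: Perfect Graphs

By (4) and (7), the accuracy of the outage rule is a property of the graph.

**Corollary 1.** For mixed erasure channels the following hold.

(i) The equality $\varepsilon^*=1-\alpha(G,w)$ holds for all mixing weights if and only if $G$ is perfect.

(ii) In general, $\frac12(1-\alpha(G,w))\le\varepsilon^*\le1-\alpha(G,w)$.

(iii) For every $\delta>0$ there is a channel with $1-\alpha(G,w)\ge1-\delta$ and $\varepsilon^*\le\frac12+\delta$.

(Proof) See Appendix A. □

In case (iii), a large message sent according to the outage rule is almost always lost. The codes of Theorem 1 deliver it nearly half of the time or more.

### C. Channels with Finite $\varepsilon$-Capacity

The next theorem concerns channels constructed for the purpose. It shows that the effect persists at finite rates.

**Theorem 3.** Let $G$ be a graph on $\Omega$, let $w$ be mixing weights, and let $r_1,\dots,r_k$ be positive integers. Put $w^R_\ell=w_\ell\mathbf 1\{r_\ell\ge R\}$. There is a mixed memoryless quantum channel with infinite-dimensional input and the following properties. Component $\ell$ outputs $r_\ell$ qubits and a classical symbol from a countable set. It has quantum capacity $r_\ell$ and the strong converse property. For all $\varepsilon\in[0,1)$,

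$$Q(\varepsilon|\boldsymbol W)=\sup\{R>0:\ \vartheta(G,w^R)\ge1-\varepsilon\}, \tag{9}$$

$$Q_{\rm out}(\varepsilon|\boldsymbol W)=\sup\{R>0:\ \alpha(G,w^R)\ge1-\varepsilon\}, \tag{10}$$

where $\sup\emptyset=0$.

(Proof) See Appendix B. □

If $G$ has no edges, (9) is the quantile of the component capacities, as for the well-ordered channels of [1]. For the five-cycle with uniform weights and $r_\ell=1$, it gives $Q=1$ and $Q_{\rm out}=0$ throughout $1-1/\sqrt5\le\varepsilon<3/5$.

## IV. One-Shot Bounds for Commuting Families

Both parts of the coding theorem rest on the following notion.

**Definition 4.** A family of channels $\{\mathcal T_\ell\}_{\ell\in\Omega}$ with a common input is $G$-*commuting* if there are

- an isometry $J$ from the input space into a space $H$,
- separate auxiliary systems $X_\ell$, each with an initial unit vector $\xi_\ell$ and a distinguished tensor factor $O_\ell$, and
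- unitaries $U_\ell$ on $H\otimes X_\ell$ with $U_\ell U_m=U_mU_\ell$ for every edge $\ell m$,

such that $\mathcal T_\ell$ is obtained by applying $J$, appending $\xi_\ell$, applying $U_\ell$, and keeping $O_\ell$. The family is *finite* if all these spaces can be chosen finite-dimensional. □

We regard all $U_\ell$ as acting on $H\otimes X_1\otimes\dots\otimes X_k$. Let $\ell m$ be an edge and put $U=U_\ell U_m$. Let $b$ act on $O_\ell$ and $b'$ on $O_m$, each possibly together with an external reference system. Since $U_m$ commutes with $b$ and $U_\ell$ commutes with $b'$,

$$U_\ell^\dagger b\,U_\ell=U^\dagger b\,U,\qquad U_m^\dagger b'\,U_m=U^\dagger b'\,U. \tag{11}$$

**Lemma 1.** The components of a mixed erasure channel are $G$-commuting. If any family $\{W_\ell\}$ is $G$-commuting, then so is $\{\mathcal D_\ell\circ W_\ell^{\otimes n}\circ\mathcal E\}$ for all $n$, $\mathcal E$ and $\mathcal D_\ell$.

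(Proof) For the first claim, let $U_\ell$ swap the shares in $A_\ell$ with $X_\ell$. Swaps of disjoint regions commute.

For the second claim, take tensor powers of the data in Definition 4. Absorb an isometric dilation of $\mathcal E$ into $J$, including its environment in $H$. Enlarge $X_\ell$ and follow $U_\ell$ by a unitary dilation of $\mathcal D_\ell$. This dilation acts only on $X_\ell$, so the commutation relations are preserved. □

We first give the converse bound.

**Lemma 2.** Let $\{\mathcal T_\ell\}$ be a $G$-commuting family of channels on $\mathbb C^M$, with fidelities $F_\ell$ as in (2). Then

$$\frac{(F_1,\dots,F_k)}{1+\Delta/M}\in\mathrm{TH}(G).$$

(Proof) Let $\mathsf R$ be the reference system, and put

$$\Psi=(1\otimes J)\Phi\otimes\xi_1\otimes\dots\otimes\xi_k,\qquad \Pi_\ell=U_\ell^\dagger\,\Phi_{\mathsf RO_\ell}\,U_\ell. \tag{12}$$

Then $F_\ell=\|\Pi_\ell\Psi\|^2$. We have $\Phi_{\mathsf RO_\ell}\Phi_{\mathsf RO_m}\Phi_{\mathsf RO_\ell}=M^{-2}\Phi_{\mathsf RO_\ell}$ for $\ell\ne m$. By (11),

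$$\|\Pi_\ell\Pi_m\|\le1/M\quad\text{for every edge }\ell m. \tag{13}$$

Set $x_\ell=\Pi_\ell\Psi/\sqrt{F_\ell}$. If $F_\ell=0$, take instead a new unit vector orthogonal to $\Psi$ and to all the others. Let $N$ be the Hermitian matrix with entries $\langle x_\ell,x_m\rangle$ on edges and zero elsewhere. By (13), $\|N\|\le\gamma:=\Delta/M$. Hence there are vectors $y_\ell$ with Gram matrix $\gamma 1-N$.

The vectors $z_\ell=(x_\ell\oplus y_\ell)/\sqrt{1+\gamma}$ have unit length and are orthogonal on edges. With $\kappa=\Psi\oplus0$, we have $|\langle\kappa,z_\ell\rangle|^2=F_\ell/(1+\gamma)$. This is (5), with $p_\ell$ the projector onto $z_\ell$, on the span of these finitely many vectors. □

The direct bound is a consequence of the following theorem.

**Theorem 4 (Localization).** Let $A_1,\dots,A_k$ be nonempty subsets of a finite set $\mathcal X$. Let $\mathcal U_1,\dots,\mathcal U_k$ be groups of unitaries on a finite-dimensional space $H$. Suppose that $\mathcal U_\ell$ and $\mathcal U_m$ commute elementwise whenever $A_\ell\cap A_m=\emptyset$.

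Then, for every $\eta>0$, there are finite-dimensional spaces $H_x$ and an isometry $V:H\to\bigotimes_{x\in\mathcal X}H_x$ with the following property. For every $\ell$ and every $u\in\mathcal U_\ell$, there is a unitary $\tilde u$ acting only on the shares in $A_\ell$ such that

$$\|\tilde uV-Vu\|\le\eta. \tag{14}$$

(Proof) See Sect. VI. □

**Remark 1.** The commutation hypothesis is necessary. For disjoint regions, $\tilde u$ and $\tilde v$ commute, so (14) gives $\|uv-vu\|\le4\eta$. □

**Lemma 3.** Let $\boldsymbol W$ be a mixed erasure channel with graph $G$, and let $\{\mathcal T_\ell\}$ be a finite $G$-commuting family. For every $\eta>0$ and all sufficiently large $n$, there are $\mathcal E$ and $\mathcal D_\ell$ with

$$\|\mathcal D_\ell\circ W_\ell^{\otimes n}\circ\mathcal E-\mathcal T_\ell\|_\diamond\le2\eta\qquad(\ell\in\Omega).$$

If all shares are infinite-dimensional, every $n\ge1$ suffices.

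(Proof) On $H\otimes X_1\otimes\dots\otimes X_k$, consider the groups

$$\mathcal U_\ell=\{U_\ell^\dagger b\,U_\ell:\ b\text{ unitary on }O_\ell\}.$$

They commute on edges by (11). Let $V$ be given by Theorem 4, and encode $\psi$ as $V\varphi$, where $\varphi=J\psi\otimes\xi_1\otimes\dots\otimes\xi_k$. Each $H_x$ embeds in $K_x^{\otimes n}$ for large $n$, and for every $n$ if $\dim K_x=\infty$.

Fix $\ell$ and let $d=\dim O_\ell$. Let $\sigma_1,\dots,\sigma_{d^2}$ be the Weyl unitaries on $O_\ell$. The teleportation identity states that, for an orthonormal basis $\{\beta_a\}$ of two further $d$-dimensional systems $Y_1Y_2$,

$$\frac1d\sum_a\beta_a\otimes\sigma_a\chi=\chi_{Y_1}\otimes\Phi_{Y_2O_\ell}\quad\text{for all }\chi. \tag{15}$$

Put $u_a=U_\ell^\dagger\sigma_aU_\ell$. The decoder applies the isometry $\frac1d\sum_a\beta_a\otimes\tilde u_a$ to the received shares and keeps $Y_1$. By (14) and the orthonormality of the $\beta_a$, the combined encoding and decoding isometry is within $\eta$ in operator norm of

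$$\psi\longmapsto(1\otimes VU_\ell^\dagger)\,\frac1d\sum_a\beta_a\otimes\sigma_aU_\ell\varphi .$$

By (15), this map moves the subsystem $O_\ell$ of $U_\ell\varphi$ into $Y_1$, and then applies an isometry to discarded systems. Its output channel is therefore $\mathcal T_\ell$. Isometries within distance $\eta$ induce channels within diamond distance $2\eta$. □

## V. Proof of Theorems 1 and 2

### A. Converse Part

By Lemmas 1 and 2, every code satisfies

$$1-\varepsilon\le\sum_\ell w_\ell F_\ell\le(1+\Delta/M)\,\vartheta.$$

This proves Theorem 1(a). It also shows that $M_n\to\infty$ forces $\liminf_n\varepsilon_n\ge1-\vartheta$, which gives the first half of (c).

For Theorem 2, suppose that (8) holds. Use Lemma 1 to define $\Psi$ and $\Pi_\ell$ as in (12), with $\Phi$ supported on the unflagged part of $O_\ell$. The bound (13) is unchanged. Let

$$\Lambda_\ell=U_\ell^\dagger\bigl(1-|\perp\rangle\langle\perp|\bigr)_{O_\ell}U_\ell\ \ge\ \Pi_\ell$$

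be the projector on which the receiver declares success. By (8),

$$\bigl|\,\|\Lambda_\ell\Psi\|^2-f_\ell\bigr|\le\eta,\qquad\|(\Lambda_\ell-\Pi_\ell)\Psi\|^2\le\eta .$$

Fix an edge $\ell m$. By (11), $\Lambda_m$ commutes with $\Lambda_\ell$ and $\Pi_\ell$, and the same holds with the indices exchanged. Put $\Psi'=\Lambda_\ell\Lambda_m\Psi$. Then

$$\|\Psi'-\Pi_\ell\Psi'\|=\|\Lambda_m(\Lambda_\ell-\Pi_\ell)\Psi\|\le\sqrt\eta,$$

and likewise for $m$. Hence $\|\Psi'-\Pi_\ell\Pi_m\Psi'\|\le2\sqrt\eta$. Since $M\ge2$, (13) gives $\|\Psi'\|\le4\sqrt\eta$. It follows that

$$\langle\Lambda_\ell\Psi,\Lambda_m\Psi\rangle=\|\Psi'\|^2\le16\eta .$$

Let $\eta\to0$. Any limit point of the real parts of the Gram matrices of $\Psi,\Lambda_1\Psi,\dots,\Lambda_k\Psi$ satisfies (6). Thus $f\in\mathrm{TH}(G)$.

### B. Direct Part

Let $f\in\mathrm{TH}(G)$, and choose $\kappa$ and $p_\ell$ on a finite-dimensional space $C$ as in (5). Let $B$ and each $X_\ell=O_\ell$ be copies of $\mathbb C^M\oplus\mathbb C|\perp\rangle$. Define

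$$H=C\otimes B,\qquad J\psi=\kappa\otimes\psi,\qquad\xi_\ell=|\perp\rangle,$$

$$U_\ell=p_\ell\otimes\mathrm{SWAP}_{BO_\ell}+(1-p_\ell)\otimes1 .$$

For an edge $\ell m$ we have $p_\ell p_m=0$, so

$$(U_\ell-1)(U_m-1)=0=(U_m-1)(U_\ell-1).$$

Hence $U_\ell$ and $U_m$ commute. Moreover, on $C\otimes B\otimes O_\ell$,

$$U_\ell(\kappa\otimes\psi\otimes|\perp\rangle)=p_\ell\kappa\otimes|\perp\rangle\otimes\psi+(1-p_\ell)\kappa\otimes\psi\otimes|\perp\rangle .$$

The two vectors in $C$ are orthogonal, with squared norms $f_\ell$ and $1-f_\ell$. The channel into $O_\ell$ is therefore $\mathcal R_{f_\ell}$.

Thus $\{\mathcal R_{f_\ell}\}$ is a finite $G$-commuting family. Lemma 3 gives (8) for all sufficiently large $n$, which completes the proof of Theorem 2.

Now choose $f$ with $\sum_\ell w_\ell f_\ell=\vartheta$, and let the decoder replace the flag by a fixed state. Then (8) gives $F_\ell\ge f_\ell-\eta$. This proves Theorem 1(b), and (7) follows from (a) and (b). For infinite-dimensional shares the construction works at every length. Taking $M_n=2^{n^2}$ and $\eta=1/n$ proves the second half of (c). □

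## VI. Proof of Theorem 4

We remove the regions one at a time. The input is hidden in one of many slots, and the region being removed receives enough information to recover it. Regions that meet this region can read the slot number. Regions that do not meet it act on all slots at once, and a reference frame cancels their action on the unused slots.

### A. Hiding the Input in a Slot

Let $H=\mathbb C^D$. Let $B=B_1\otimes\dots\otimes B_L$ consist of $L$ copies of $H$, and put $I=\mathbb C^L$ and $E=(\mathbb C^D)^{\otimes(L-1)}$. Define the isometry $V_0:H\to I\otimes E\otimes B$ by

$$V_0\psi=\frac1{\sqrt L}\sum_{j=1}^L|j\rangle_I\otimes\psi_{B_j}\otimes\Phi^{\otimes(L-1)}_{E,\,B_{\ne j}}, \tag{16}$$

where the slots other than $j$ are paired with the factors of $E$ in increasing order.

The following lemma is a form of port-based teleportation [14]–[16]. We include its proof.

**Lemma 4.** If $L\ge D^2$, then for every unitary $u$ on $H$ there is a unitary $\hat u$ on $I\otimes E$ with

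$$\|\hat uV_0-V_0u\|\le2\sqrt{D^3/L}.$$

(Proof) Let $E'=E'_1\otimes\dots\otimes E'_L$ consist of $L$ copies of $\mathbb C^D$. Define $\Theta:H\otimes E'\to I\otimes E$ by

$$\Theta=\frac D{\sqrt L}\sum_j|j\rangle\otimes\langle\Phi|_{HE'_j},$$

identifying the remaining factors of $E'$ with $E$ in order. Since $\langle\Phi|_{HE'_j}(\psi\otimes\Phi_{E'_jB_j})=\psi_{B_j}/D$, we have

$$V_0\psi=(\Theta\otimes1_B)(\psi\otimes\Phi^{\otimes L}_{E'B}).$$

Let $P_j$ be the projector $\Phi_{HE'_j}$, and let $\tau$ be the normalized trace on $H\otimes E'$. Then $\Theta^\dagger\Theta=(D^2/L)\sum_jP_j$. Also $\tau(P_j)=D^{-2}$, and $\tau(P_iP_j)=D^{-4}$ for $i\ne j$. Consequently,

$$\tau\bigl((\Theta^\dagger\Theta-1)^2\bigr)=\frac{D^2-1}{L}.$$

Because $L\ge D^2$, the target space of $\Theta$ is at least as large as its domain. We may therefore write $\Theta=\Theta_0|\Theta|$ with $\Theta_0$ an isometry. Using $(t-1)^2\le(t^2-1)^2$ for $t\ge0$, we obtain

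$$\tau\bigl((\Theta-\Theta_0)^\dagger(\Theta-\Theta_0)\bigr)=\tau\bigl((|\Theta|-1)^2\bigr)\le D^2/L .$$

Put $V_0'\psi=(\Theta_0\otimes1_B)(\psi\otimes\Phi^{\otimes L})$. For a unit vector $\psi$, the reduced state of $\psi\otimes\Phi^{\otimes L}$ on $H\otimes E'$ is at most $D$ times the maximally mixed state. Hence $\|V_0-V_0'\|^2\le D^3/L$.

Finally, the unitary

$$\hat u=\Theta_0(u\otimes1_{E'})\Theta_0^\dagger+(1-\Theta_0\Theta_0^\dagger)$$

satisfies $\hat uV_0'=V_0'u$. The triangle inequality proves the lemma. □

### B. Adding a Reference Frame

We prove Theorem 4 by induction on $k$, simultaneously for all finite-dimensional spaces $H$. We may assume $\eta\le1$. For $k=1$, place $H$ in one share of $A_1$.

Let $k\ge2$. Call an index $m<k$ *remote* if $A_m\cap A_k=\emptyset$, and *near* otherwise. Let $\Gamma$ be the closure of the group generated by the $\mathcal U_m$ with $m$ remote. It is compact, and by hypothesis it commutes elementwise with $\mathcal U_k$.

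Take $D=\dim H$ and $L=\lceil4D^3/\eta^2\rceil$. Using normalized Haar measure on $\Gamma$, define

$$V_1:H\to L^2(\Gamma)\otimes I\otimes E\otimes B,\qquad (V_1\psi)(g)=g^{\otimes L}\,V_0\,g^{-1}\psi, \tag{17}$$

where $g^{\otimes L}$ acts on $B$. This is an isometry.

Let $\mathcal F\subseteq L^2(\Gamma)$ be the span of all products of $L$ matrix entries of $g$ and one entry of $g^{-1}$. This space is finite-dimensional. It is invariant under the left translations $(\lambda_h\phi)(g)=\phi(h^{-1}g)$. The range of $V_1$ lies in $\mathcal F\otimes I\otimes E\otimes B$.

The isometry $V_1$ has three properties.

*First*, let $u\in\mathcal U_k$. The operator $\hat u$ of Lemma 4 commutes with $g^{\otimes L}$, and $u$ commutes with $g^{-1}$. Thus

$$\bigl((\hat uV_1-V_1u)\psi\bigr)(g)=g^{\otimes L}(\hat uV_0-V_0u)g^{-1}\psi .$$

Integrating the squared norm over $g$ gives

$$\|\hat uV_1-V_1u\|\le\eta. \tag{18}$$

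*Second*, for $h\in\Gamma$ put $\rho(h)=\lambda_h\otimes h^{\otimes L}$. This is a unitary representation of $\Gamma$ on $\mathcal F\otimes B$. We have

$$(\rho(h)V_1\psi)(g)=h^{\otimes L}(h^{-1}g)^{\otimes L}V_0\,g^{-1}h\psi=(V_1h\psi)(g),$$

that is,

$$\rho(h)V_1=V_1h. \tag{19}$$

*Third*, let $v$ be any unitary on $H$, and let $v^{(j)}$ denote $v$ acting on slot $B_j$. In the $j$-th term of (17), slot $j$ contains $gg^{-1}\psi=\psi$, and the other systems do not depend on $\psi$. Hence

$$\Bigl(\sum_j|j\rangle\langle j|_I\otimes v^{(j)}\Bigr)V_1=V_1v. \tag{20}$$

### C. Induction Step

On the finite-dimensional space $H'=\mathcal F\otimes B$, define for $m<k$

$$\mathcal U'_m=\begin{cases}\{\rho(h):h\in\mathcal U_m\},&m\text{ remote},\\[2pt] \{1_{\mathcal F}\otimes v_1\otimes\dots\otimes v_L:\ v_j\in\mathcal U_m\},&m\text{ near}.\end{cases}$$

Suppose that $A_m\cap A_{m'}=\emptyset$, so that $\mathcal U_m$ and $\mathcal U_{m'}$ commute. If both indices are remote, $\mathcal U'_m$ and $\mathcal U'_{m'}$ commute because $\rho$ is a representation. Otherwise at least one of the two groups acts trivially on $\mathcal F$, and they commute slot by slot.

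The induction hypothesis now gives an isometry $V':H'\to\bigotimes_xH'_x$ that satisfies (14) for $\mathcal U'_1,\dots,\mathcal U'_{k-1}$.

It remains to distribute $I$ and $E$. Let $\iota$ be the isometry

$$|j\rangle\otimes e\longmapsto|j\rangle^{\otimes|A_k|}\otimes e .$$

Append one copy of the index to each share in $A_k$, and append $E$ to any one share in $A_k$. The final encoding is

$$V=(\iota\otimes V')V_1 .$$

We verify (14) for each kind of region.

(i) Let $u\in\mathcal U_k$. The unitary $\tilde u=\iota\hat u\iota^\dagger+(1-\iota\iota^\dagger)$ acts within $A_k$ and satisfies $\tilde u\iota=\iota\hat u$. Thus (14) follows from (18).

(ii) Let $m$ be remote and $h\in\mathcal U_m$. By induction there is a unitary $\tilde h$ acting within $A_m$ with $\|\tilde hV'-V'\rho(h)\|\le\eta$. By (19),

$$\tilde hV-Vh=\bigl(\iota\otimes(\tilde hV'-V'\rho(h))\bigr)V_1,$$

which has norm at most $\eta$.

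(iii) Let $m$ be near and $v\in\mathcal U_m$. For each $j$, induction gives a unitary $\tilde v_j$ on $\bigotimes_{x\in A_m}H'_x$ with $\|\tilde v_jV'-V'v^{(j)}\|\le\eta$. Choose a share $x_0\in A_m\cap A_k$. Using its copy of the index as a control, put

$$\tilde v=\sum_j|j\rangle\langle j|_{x_0}\otimes\tilde v_j .$$

This unitary acts within $A_m$. By (20),

$$\tilde vV-Vv=(\iota\otimes1)\Bigl(\sum_j|j\rangle\langle j|_I\otimes1_E\otimes(\tilde v_jV'-V'v^{(j)})\Bigr)V_1 .$$

The middle operator is block diagonal in $j$, and each block has norm at most $\eta$. This proves (14) and completes the induction. □

**Remark 2.** The error does not accumulate during the induction, but the dimension does. Each step replaces $D$ by a quantity exponential in a power of $D$. This is why Theorem 1(b) gives no positive rate for finite-dimensional shares.

## Appendix A: Proof of Corollary 1

(i) By [10], $\mathrm{TH}(G)$ equals the convex hull of the indicator vectors of independent sets if and only if $G$ is perfect. Both sets are compact, convex, and closed under decreasing coordinates within the nonnegative orthant. They are therefore equal if and only if $\vartheta(G,w)=\alpha(G,w)$ for all positive $w$. Now apply (7).

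(ii) The upper bound is $\vartheta\ge\alpha$. For the lower bound, let $f$ attain $\vartheta$. The set $S=\{\ell:f_\ell>1/2\}$ is independent, so

$$1-\alpha\le w(\Omega\setminus S)\le2\sum_\ell w_\ell(1-f_\ell)=2(1-\vartheta).$$

(iii) We use the graphs of Kleinberg and Goemans [20]. Fix a rational $\gamma\in(0,1/2)$, and let $q$ be such that $(1-\gamma)q$ is an even integer. Join two points of $\{\pm1\}^q$ when their Hamming distance is exactly $(1-\gamma)q$, and use uniform weights.

The Frankl–Rödl theorem [21] states that a subset of the cube avoiding this distance has density exponentially small in $q$. Hence $\alpha\to0$ as $q\to\infty$.

On the other hand, the unit vectors

$$z_x=\frac{\bigl(\sqrt{1-2\gamma},\ x/\sqrt q\bigr)}{\sqrt{2-2\gamma}}$$

are orthogonal on edges. Taking $\kappa=(1,0,\dots,0)$ gives $\vartheta\ge(1-2\gamma)/(2-2\gamma)$. Choose $\gamma$ small and then $q$ large. □

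## Appendix B: Proof of Theorem 3

### A. Construction

For each $R\in\{r_1,\dots,r_k\}$, choose a realization of (5) that attains $\vartheta(G,w^R)$. For each independent set $S$, take also the one-dimensional realization $p_\ell=\mathbf 1\{\ell\in S\}$. Let $C$ and $p_\ell$ be the direct sums of these finitely many spaces and projectors.

The input space is $L_1\otimes\dots\otimes L_k\otimes H_0$, where $L_\ell$ consists of $r_\ell$ qubits and

$$H_0=\bigoplus_{M\ge1}C\otimes B^M\otimes E_1^M\otimes\dots\otimes E_k^M,\qquad B^M\cong E^M_\ell\cong\mathbb C^M .$$

Component $\ell$ performs the following projective measurement on $H_0$. It measures $M$ and $p_\ell$. If $p_\ell=1$, it also measures $B^ME^M_\ell$ in the Bell basis. It outputs the result together with $L_\ell$, and discards everything else.

For an edge $\ell m$, the two measurements commute because $p_\ell p_m=0$. Let $U_\ell$ swap $L_\ell$ into $X_\ell$ and record the result coherently in two pointers in $X_\ell$, of which only one is kept. This shows that the components are $G$-commuting.

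### B. Converse Part

Consider any code. Given the classical output of component $\ell$, the receiver holds $nr_\ell$ qubits. The decoded state is therefore a mixture of pure states of Schmidt rank at most $2^{nr_\ell}$. It follows that

$$F_\ell\le2^{nr_\ell}/M. \tag{21}$$

This is the strong converse for component $\ell$ at rate $r_\ell$.

Suppose that $R>0$ is $\varepsilon$-achievable. By (21), $F_\ell\to0$ whenever $r_\ell<R$. By Lemmas 1 and 2,

$$\sum_\ell w_\ell F_\ell\le(1+\Delta/M_n)\,\vartheta(G,w^R)+o(1).$$

Since $M_n\to\infty$, we obtain $\vartheta(G,w^R)\ge1-\varepsilon$.

### C. Direct Part

Suppose that $\vartheta(G,w^R)\ge1-\varepsilon>0$. Increasing $R$ without changing $w^R$, we may assume $R\in\{r_1,\dots,r_k\}$. Put $M=2^{nR}$.

In the first channel use, the sender places the message in $B^M$ and the optimal vector $\kappa$ for $w^R$ in $C$. For each $\ell$ with $r_\ell\ge R$, it maximally entangles $E_\ell^M$ with $nR$ of the qubits in $L_\ell^{\otimes n}$. All other input systems are in fixed states.

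Such a component performs the Bell measurement with probability $\langle\kappa|p_\ell|\kappa\rangle$. In that event the message is teleported to the receiver. The average fidelity is thus at least $\vartheta(G,w^R)$, which proves (9).

If $S$ is independent, the same code with the one-dimensional realization for $S$ has $F_\ell=1$ for all $\ell\in S$ at rate $\min_{\ell\in S}r_\ell$. Together with (21), this gives $Q(S)=\min_{\ell\in S}r_\ell$. In particular, component $\ell$ has capacity $r_\ell$.

If $S$ contains an edge $\ell m$, Lemma 2 gives $F_\ell+F_m\le1+\Delta/M$, so $Q(S)=0$. Substituting these values in (3) proves (10). □
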